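# The Complexity of Forward-in-Time Equilibrium Computation for Finite Mean-Field Tracking Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** For scalar linear-quadratic mean-field games satisfying a contraction condition, the non-stationary equilibrium can be computed forward in time, with an error that is small at every time. We determine how far this extends to discounted games with finitely many states and controls, in which agents are coupled through the squared distance to the mean. Accuracy is inverse-polynomial, and any equilibrium is an acceptable answer. With a common discount factor, a polynomial-time forward algorithm exists when agents avoid the mean, or when their dynamics and costs respect an order. When agents seek the mean and the dynamics are arbitrary, a randomized one exists if and only if NP = RP. With two discount factors, computing even the first move is PSPACE-hard for either sign of the coupling, and it is PSPACE-complete under a controllability assumption. The lower bounds hold for arbitrary fixed rational discount factors, with linear agents, on/off actuators and a vector mean. They also hold for a scalar mean when the discount factors are part of the input.

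## I. Introduction

Mean-field games (MFGs) [2], [3] replace a large population by one control problem for each type of agent, together with a consistency condition. Over an infinite horizon the resulting mean-field equilibrium (MFE) is in general non-stationary [4]. The population evolves forward from its initial distribution, while optimal controls are determined backward from an unbounded future. An algorithm must nevertheless commit to the present control after finitely many operations.

Zaman, Zhang, Miehling and Başar [1] addressed this difficulty for scalar linear agents that track the mean at quadratic cost. They observed that best responses preserve the class of eventually geometric mean-fields. Under a contraction condition, this gave a forward-in-time algorithm whose error bound is uniform in time. They named multivariate and nonlinear models as the next cases.

Later work has concentrated on truncating the horizon. Aydın, Başar and Saldi [5] prove that accumulation points of finite-horizon equilibria are infinite-horizon equilibria, and obtain rates under contraction-type conditions. Monotone finite-horizon games can be solved efficiently [6]. In the other direction, Yardim, Goldman and He [7] prove that stationary and finite-horizon MFGs are PPAD-complete; see [8] for stochastic games. These results do not say how hard it is to make a choice now that remains part of an equilibrium forever. Discounting suggests that a short truncation should suffice. We show that this problem can be much harder than the truncated one, under the usual complexity assumptions.

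**Contribution.** We consider finite games with the coupling of [1], and ask that the incentive to deviate be at most $\varepsilon$ at every time. "Polynomial" refers to the size of the game, $1/\varepsilon$ and the effective horizon. We prove the following classification.

| | One discount factor | Two discount factors |
|---|---|---|
| Agents avoid the mean | polynomial | PSPACE-complete |
| Agents seek the mean | randomized polynomial iff NP = RP; polynomial for ordered games | PSPACE-complete |

Membership in PSPACE uses a controllability assumption, which the hard instances satisfy. Three points deserve emphasis.

**(1)** With one discount factor, mean-seeking games are potential games, and best-response iteration makes the incentive to deviate at time zero small in polynomial time. Yet finding the first move of *any* policy that keeps this incentive small forever is NP-hard under randomized reductions.

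**(2)** A single type with a different discount factor makes the problem PSPACE-hard, even with a Lasry–Lions monotone coupling and a unique equilibrium mean-field.

**(3)** Ordered games are tractable with no contraction or uniqueness assumption. They include grid versions of the model of [1] with nonnegative open-loop gain and an arbitrary additional state cost.

The lower bounds are the main new results. The nearest ones we know are [9], where hardness concerns the particular equilibrium selected by a given algorithm, and [10], where the first move is hard because the discount factor changes at an exponentially distant time. Here every equilibrium is acceptable and the data are time-invariant. Our algorithms combine known tools: rolling horizons [11], the potential structure of MFGs [3], [12], and lattice methods [13], [14].

**Outline.** Section II gives the model, and Section III collects basic properties of equilibria. Section IV presents the algorithms and Section V the lower bounds. Section VI concludes. All proofs are in the Appendix.

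## II. Mean-Field Tracking Game Model

The finite state space $X$ is partitioned into *types*, and $U$ is a finite control set. An agent in state $x$ that applies control $u$ emits an output $z(x,u)\in\mathbb R^d$. It then moves according to a kernel $P(\cdot\mid x,u)$ that preserves its type. When the mean output is $f$, its stage cost is
$$\ell(x,u,f)=c(x,u)+c_z\|z(x,u)-f\|^2 .$$
We normalize so that $|c|\le1$, $\|z\|\le 1$ and $0<|c_z|\le1$. Agents are *mean-seeking* if $c_z>0$, as in [1]. They are *mean-avoiding* if $c_z<0$, in which case the coupling is Lasry–Lions monotone.

Each type has a discount factor in $(0,1)$, and $h=1/(1-\gamma_{\max})$ is the effective horizon. The initial distribution is $\mu_0$. All data are rational and are listed explicitly.

A policy $\pi=(\pi_0,\pi_1,\dots)$ is a sequence of randomized rules $\pi_t(u\mid x)$. It generates state distributions $\mu_t$, a *flow* of state-control distributions $\rho_t$, and the mean-field $\bar z_t=\mathbb E_{\rho_t}z$. Against this mean-field, let $V_t^\pi(x)$ be the cost of following $\pi$ from state $x$ at time $t$, discounted to time $t$. Let $V_t^*(x)$ be the least such cost over all policies. The exploitability at time $t$ is
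$$\mathcal E_t(\pi)=\sum_x\mu_t(x)\big(V_t^\pi(x)-V_t^*(x)\big).$$

**Definition 1.** A policy is an *MFE* if $\mathcal E_0=0$. For $0<\varepsilon\le1$, it is a *uniform $\varepsilon$-equilibrium* if $\mathcal E_t\le\varepsilon$ for all $t$.

Since $\mathcal E_0\ge\gamma_{\min}^t\mathcal E_t$, an MFE is a uniform $\varepsilon$-equilibrium for every $\varepsilon$. The weaker requirement $\mathcal E_0\le\varepsilon$ allows arbitrary behavior at late times.

**Definition 2.** A *forward algorithm* receives a game and $\varepsilon$, and prints in order the rules $\pi_0,\pi_1,\dots$ of some uniform $\varepsilon$-equilibrium. It is *efficient* if the time spent on $\pi_t$ is polynomial in the size of the game, $h$, $1/\varepsilon$ and $\log(t+2)$. A randomized algorithm must print an entirely correct sequence with probability at least $2/3$. The *first-move problem* asks only for $\pi_0$.

## III. Background: MFE Characterization

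Call a rule *$\lambda$-mixed* if it gives every control probability at least $\lambda/|U|$. The following is the standard existence argument (cf. [4]). The case $\lambda=0$ gives an MFE.

**Lemma 1.** *For every $\lambda\in[0,1]$ there is a $\lambda$-mixed policy that, against its own mean-field, is optimal among $\lambda$-mixed policies from every state and time.*

For the rest of this section, all types have the same discount factor $\gamma$. Define the social stage cost $\phi(\rho)=\mathbb E_\rho\,\ell(\cdot,\cdot,\mathbb E_\rho z)$. It is bounded by $2$ in absolute value, is $4$-Lipschitz for $\|\cdot\|_1$, and satisfies
$$\mathbb E_\rho\,\ell(\cdot,\cdot,f)=\phi(\rho)+c_z\|\mathbb E_\rho z-f\|^2. \tag{1}$$
Let $\Phi(\mu,\pi)=\sum_t\gamma^t\phi(\rho_t)$ for the flow started at $\mu$. Write $\Phi^*(\mu)$ for its minimum over $\pi$, and $\Phi_H$ for the sum over $t<H$.

**Lemma 2.** *If $\Phi(\mu_t,(\pi_t,\pi_{t+1},\dots))\le\Phi^*(\mu_t)+\varepsilon^2/(16h)$, then $\mathcal E_t(\pi)\le\varepsilon$.*

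For $c_z>0$, minimizing $\Phi$ is a nonconvex problem. If only time zero matters, local improvement is enough.

**Lemma 3.** *With one discount factor and $c_z>0$, best-response iteration on a truncated horizon finds a policy with $\mathcal E_0\le\varepsilon$ in polynomial time.*

## IV. Approximate Computation of the MFE

### A. One Discount Factor

**Definition 3.** A game is *ordered* if $U$ and each type are totally ordered and, within each type:

1. $z$ depends only on $x$, and each of its coordinates is nondecreasing;
2. $P(\cdot\mid x,u)$ depends only on $u$, and is stochastically nondecreasing in $u$;
3. $c$ is submodular in $(x,u)$.

**Example 1.** Consider scalar dynamics $x'=A(x)+bv+w$ with $A$ nondecreasing. Let the output be $x$ and the private cost be $\psi(v)+\chi(x)$, where $\psi$ is convex and $\chi$ is arbitrary. Use $u=A(x)+bv$ as the control, restrict it to a finite grid, and round $u+w$ to a finite state grid. Then $c(x,u)=\psi((u-A(x))/b)+\chi(x)$ is submodular, so the game is ordered after rescaling. The model of [1] with $a\ge0$ has $A(x)=ax$, quadratic $\psi$ and $\chi=0$.

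> **Algorithm 1: Rolling social optimization**
>
> Set $\eta=\varepsilon^2/(160h^3)$, $H=\lceil h\ln(4h/\eta)\rceil$ and $\hat\mu_0=\mu_0$. For $t=0,1,\dots$:
>
> 1. Find an $H$-step plan that minimizes $\Phi_H(\hat\mu_t,\cdot)$ to within $\eta$.
> 2. Print its first rule as $\pi_t$.
> 3. Advance $\hat\mu_t$ by one step under $\pi_t$. Round the result to a distribution $\hat\mu_{t+1}$, with $\ell_1$ error at most $\eta/((t+1)(t+2))$.

**Theorem 1.** *With one discount factor, Algorithm 1 prints a uniform $\varepsilon$-equilibrium. It has an efficient deterministic implementation if $c_z<0$ or if the game is ordered. In all remaining cases it is efficient given an NP oracle.*

### B. Several Discount Factors

The next assumption is a finite counterpart of controllability.

**Assumption 1.** Any two states of the same type that are reachable at the same time can be steered to a common state, with positive probability and in the same number of steps.

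**Theorem 2.** *Under Assumption 1, for any discount factors and either sign of $c_z$, there is a forward algorithm whose workspace is polynomial and independent of $t$. Its output is eventually periodic. It has an efficient implementation if $\mathrm P=\mathrm{PSPACE}$.*

After a finite time the population therefore follows a periodic linear recursion. In this sense the finite representation of [1] survives. The next section shows how hard it can be to find.

## V. Hardness Results

### A. Linear Agents with On/Off Actuators

A *delay-line game* has $N$ types of equal mass, $U=\{0,1\}$ and $c_z=\pm1$. An agent's state records its last $D$ controls, and the initial contents are prescribed for each type. An agent of type $i$ has discount factor $\gamma_i$, private cost $c_iu_t$, and output
$$z_t=\frac1C\sum_{j=0}^D u_{t-j}\,g_{i,j},$$
where the vectors $g_{i,0},\dots,g_{i,D}$ have disjoint supports. The dynamics are linear and the cost is quadratic, so the only nonlinearity is the control set.

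There are $N2^D$ states, and $D$ will always be logarithmic. Assumption 1 holds, since applying $D$ zeros clears the state.

Let $a_{i,t}$ be the fraction of type $i$ with $u_t=1$, and put
$$Z_t=\sum_{i,j}a_{i,t-j}\,g_{i,j}=NC\bar z_t,\qquad S_{i,t}=c_z\sum_{j=0}^D\gamma_i^{\,j}\langle g_{i,j},Z_{t+j}\rangle .$$

**Lemma 4.** *Given the vectors $g_{i,j}$ and thresholds $\vartheta_i$, let $C=\lceil 1+\max_i(2|\vartheta_i|+\sum_j\|g_{i,j}\|_1)\rceil$. The costs $c_i$ can be chosen so that every uniform $\varepsilon$-equilibrium satisfies, for all $i$ and $t\ge0$,*
$$(1-a_{i,t})(S_{i,t}-\vartheta_i)\le\delta,\qquad a_{i,t}(\vartheta_i-S_{i,t})\le\delta,\qquad \delta:=N^2C^2\varepsilon/2. \tag{2}$$

Each type thus acts as a threshold gate. Since $\gamma^D$ is small, such gates can carry out a computation forward in time. That strong discounting permits arbitrary forward dynamics is an idea of [15]. Our task is to return the result of an exponentially long computation to time zero, and to do so in every equilibrium.

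### B. One Discount Factor

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$. From a 3-CNF formula one can construct in polynomial time a mean-seeking delay-line game with discount factor $\gamma$, an inverse-polynomial $\varepsilon$, and a set of types with the following property. In every uniform $\varepsilon$-equilibrium, the fraction of these agents choosing $u_0=1$ is*

- *at most $0.1$ if the formula is unsatisfiable;*
- *at least $0.9$ if it has exactly one satisfying assignment.*

*Mean-seeking games with one discount factor have an efficient randomized forward algorithm if and only if $\mathrm{NP}=\mathrm{RP}$.*

With one discount factor, a backward influence is weaker than the corresponding forward influence by the factor $\gamma^D$. A backward signal must therefore be amplified. Mutual imitation provides amplification, but it can also sustain itself when no signal is present.

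We use an amplifier that can sustain itself only along a satisfying assignment. It is built from a copositive quadratic form, in the spirit of [16]. Spontaneous activity then cannot give a false answer, and the main step is to prove that a genuine signal cannot be lost.

### C. Two Discount Factors

**Theorem 4.** *Fix rationals $0<\alpha<\gamma<1$ and $c_z\in\{-1,1\}$. For inverse-polynomial $\varepsilon$, the first-move problem is PSPACE-hard for delay-line games in which one type has discount factor $\alpha$, all others have $\gamma$, and the MFE mean-field is unique. Hence games with two discount factors that satisfy Assumption 1 have an efficient deterministic forward algorithm if and only if $\mathrm P=\mathrm{PSPACE}$.*

The impatient type turns a weak signal at time $t$ into a strong one at time $t+D-1$, which it cares little about. A patient type reacts to that strong signal already at time $t-1$. Together they move one bit back by one step without attenuation.

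**Corollary 1.** *(a) The lower bounds of Theorems 3 and 4 also hold for games with $d=1$ that satisfy Assumption 1, if the discount factors are part of the input and $h$ is polynomially bounded.*

*(b) They also hold for approximating the mean-field of some exact MFE to inverse-polynomial accuracy, even over an initial segment of polynomial length.*

Part (b) covers the error criterion used in [1].

## VI. Concluding Remarks and Future Directions

For finite tracking games with one discount factor, convexity or order can take the place of contraction in forward-in-time computation. Without either, Algorithm 1 calls for global optimization, and Theorem 3 shows that this cost cannot be avoided in general. A second discount factor raises the difficulty to PSPACE.

Our lower bounds use inverse-polynomial accuracy. They fix either the discount factors or the dimension of the mean, but not both. Theorem 3 relies on a unique satisfying assignment, and we do not know whether an efficient deterministic algorithm would imply P = NP. The lower bounds hold with the model fully known, so they also apply to model-free methods that use a simulator. Model-free versions of the tractable cases of Theorem 1 remain to be developed.

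## Appendix

### Proof of Lemma 1

The flows of $\lambda$-mixed policies are exactly the nonnegative solutions of the initial and balance equations that satisfy $\rho_t(x,u)\ge\frac{\lambda}{|U|}\sum_{u'}\rho_t(x,u')$. They form a convex set that is compact in the product topology.

The total discounted cost of a flow $\rho'$ against the mean-field of $\rho$ is jointly continuous, and is linear in $\rho'$. By the Kakutani–Fan–Glicksberg theorem, some flow is a best response to itself. Its rules attain the minimum in the $\lambda$-mixed Bellman equation wherever $\mu_t(x)>0$. At the remaining states choose minimizing rules, which does not change the flow. ∎

### Proof of Lemma 2

Starting from $\mu_t$, let $\rho$ be the flow of $\pi$, and let $\rho'$ be the flow of a best response. The mixture $(1-\lambda)\rho+\lambda\rho'$ is also a flow. Apply (1) with $f$ equal to the mean-field of $\pi$. The social cost of the mixture exceeds that of $\rho$ by at most $-\lambda\mathcal E_t+4h\lambda^2$. Therefore
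$$\mathcal E_t\le\frac{\varepsilon^2}{16h\lambda}+4h\lambda .$$
Take $\lambda=\varepsilon/(8h)$. ∎

### Proof of Lemma 3

Take the least $H$ with $10h\gamma^H\le\varepsilon/2$. Repeatedly replace an $H$-step plan by a deterministic best response to its mean-field. By (1), each replacement lowers $\Phi_H$ by at least the gain of that best response.

Since $|\Phi_H|\le2h$, within $8h/\varepsilon+1$ rounds we meet a plan against which the gain is at most $\varepsilon/2$. Since $|\ell|\le5$, any extension of this plan has $\mathcal E_0\le\varepsilon$. ∎

### Proof of Theorem 1

*Correctness.* Markov kernels are nonexpansive in $\ell_1$, so $\|\hat\mu_t-\mu_t\|_1\le\eta$ for all $t$. Since $4h\gamma^H\le\eta$, any extension of the plan found at time $t$ is $2\eta$-optimal for $\Phi(\hat\mu_t,\cdot)$. As $\Phi$ is $4h$-Lipschitz in its first argument, the extension is $10h\eta$-optimal for $\Phi(\mu_t,\cdot)$. Hence
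$$\phi(\rho_t)+\gamma\Phi^*(\mu_{t+1})\le\Phi^*(\mu_t)+10h\eta .$$
Summing with discount weights shows that every tail of $\pi$ is optimal to within $10h^2\eta=\varepsilon^2/(16h)$. Lemma 2 applies.

The entries of $\hat\mu_t$ for $t\ge1$ need only $O(\log(|X|(t+2)/\eta))$ bits. It remains to implement step 1.

*The case $c_z<0$.* Here $\Phi_H$ is a convex quadratic function on the polytope of $H$-step flows. Convex quadratic programs can be solved in polynomial time [19].

*The case $c_z>0$.* For $f=(f_0,\dots,f_{H-1})$, let $G(f)$ be the optimal $H$-step cost against $f$, starting from $\hat\mu_t$. Dynamic programming computes $G(f)$ and a deterministic best response. By (1), this response has $\Phi_H\le G(f)$, and $\min G=\min\Phi_H$.

Thus some deterministic plan minimizes $\Phi_H$. Such plans and their costs have polynomial length, so binary search with an NP oracle finds an optimal one.

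*Ordered games with $c_z>0$.* We show that $G$ is submodular. Using quantiles, realize the next state of each type as a function of $u$ and a uniform noise variable, nondecreasing in $u$. Run the best responses to $f$ and $f'$ from the same state with the same noise, obtaining $(x_t,u_t)$ and $(x_t',u_t')$.

The nonanticipative controls $u_t\vee u_t'$ and $u_t\wedge u_t'$ produce the states $x_t\vee x_t'$ and $x_t\wedge x_t'$. The stage cost is jointly submodular in $(x,u,f)$. History-dependent controls do no better than Markov ones, so
$$G(f\vee f')+G(f\wedge f')\le G(f)+G(f').$$

Restrict $f$ to the grid of mesh $1/K$ in $[-1,1]^{dH}$, where $K=\lceil\sqrt{dh/\eta}\,\rceil$. By (1), the minimum over this grid is at most $\min\Phi_H+\eta$. The grid is a product of chains, and hence a lattice of subsets of a set of size $2KdH$. A submodular function on such a lattice can be minimized in polynomial time from an evaluation oracle [20]. The best response to a minimizer is the required plan. ∎

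### Proof of Theorem 2

Put $\lambda=\varepsilon/(20h^2)$. Against any mean-field, the optimal $\lambda$-mixed value $V_t^\lambda$ exceeds $V_t^*$ by at most $10h^2\lambda=\varepsilon/2$.

*Forgetting.* Let $R_t$ be the set of states reachable at time $t$. Put $p=|X|^2$ and $\kappa=(\lambda p_{\min}/|U|)^p$, where $p_{\min}$ is the least positive transition probability.

In Assumption 1, a shortest pair of steering paths repeats no pair of states, so it can be extended to have length exactly $p$. Under $\lambda$-mixed rules each of these paths has probability at least $\kappa$. Consequently, $p$ steps contract by the factor $1-\kappa$ the $\ell_1$ norm of any signed measure on $R_t$ that has zero mass on each type.

*A finite graph.* Put $\eta=\varepsilon\kappa/(20hp)$. A node is a tuple $(R,\hat\mu,v,\pi)$ in which:

- $R\subseteq X$;
- $\hat\mu$ is a distribution on $R$ with the same type masses as $\mu_0$;
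- $v\in[-5h,5h]^X$;
- $\pi=(1-\lambda)\tilde\pi+\lambda\,\mathrm{Unif}(U)$ for some rule $\tilde\pi$.

The entries of $v/(5h)$, of $\tilde\pi$, and of the conditional distribution of each type are required to be multiples of $2^{-b}$. A node is *initial* if $R=R_0$ and $\|\hat\mu-\mu_0\|_1\le\eta$.

Draw an edge from $(R,\hat\mu,v,\pi)$ to $(R',\hat\mu',v',\pi')$ if the following hold.

1. $R'$ is the set of possible successors of states in $R$.
2. $\hat\mu'$ is within $\eta$, in $\ell_1$, of the image of $\hat\mu$ under $\pi$.
3. $v$ is within $\eta$, in supremum norm, of both the $\pi$-evaluation update of $v'$ and its optimal $\lambda$-mixed Bellman update. Both updates use the mean output of $(\hat\mu,\pi)$.

Since $\log(1/\eta)$ is polynomial, there is a polynomial $b$ for which rounding the equilibrium of Lemma 1, without enlarging supports, gives an infinite path from an initial node.

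*Every such path is a solution.* Consider the policy read along an infinite path from an initial node. The errors in condition 2 are supported on reachable states and have zero mass on each type. Hence $\|\hat\mu_t-\mu_t\|_1\le p\eta/\kappa$.

The stage cost is $4$-Lipschitz in the mean. Both equations in condition 3 therefore hold for the true mean-field with error at most $5p\eta/\kappa$. It follows that $v_t$ is within $5hp\eta/\kappa=\varepsilon/4$ of both $V_t^\pi$ and $V_t^\lambda$. Thus $\mathcal E_t\le\varepsilon$.

*The algorithm.* Call a node *live* if it can reach a cycle. Nodes have polynomial length, so liveness is decidable in polynomial space by Savitch's theorem [21]. Start at the lexicographically first live initial node, and always move to the first live successor.

The resulting path is eventually periodic. If $\mathrm P=\mathrm{PSPACE}$, each step takes polynomial time. ∎

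### Proof of Lemma 4

Set
$$c_i=\frac{2\vartheta_i}{NC^2}-\frac{c_z}{C^2}\sum_j\gamma_i^{\,j}\|g_{i,j}\|^2 .$$
The choice of $C$ gives $|c_i|\le1$ and $\|z\|\le1$.

Because the supports are disjoint and $u^2=u$, an agent's cost from time $t$ is affine in its future controls. For $r\ge t$, the coefficient of $u_r$ is
$$\gamma_i^{\,r-t}\,\frac{2}{NC^2}\,(\vartheta_i-S_{i,r}).$$
The agent's excess cost is therefore a sum of nonnegative terms, one for each $r$. Keeping only the term $r=t$, and using that each type has mass $1/N$, gives (2). ∎

### Two auxiliary lemmas

A *network* consists of two-input AND and OR gates that are updated synchronously, with no gate feeding itself. Gate $i$ has inputs $i'$ and $i''$. It becomes $1$ when their sum exceeds $\tau_i$, where $\tau_i=3/2$ for AND and $\tau_i=1/2$ for OR.

**Lemma 5.** *Fix a polynomial-space machine that always halts with an output string $w$, whose length is known from the input. From an input one can construct in polynomial time a network, an initial state and a list of output gates. The value of the output gates is initially $0$, always lies in $\{0,w\}$, and equals $w$ infinitely often.*

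*Proof.* One step of the machine is computed by a polynomial-size circuit that fixes halting configurations. Add outputs that display $w$ in a halting configuration and $0$ otherwise. Represent each bit together with its complement, so that only AND and OR gates are needed.

Arrange the circuit in at least two layers, with the output gates outside the first. Feed the new configuration from the last layer back to the first. Start with the initial configuration in the first layer and zeros elsewhere. Since AND and OR map zeros to zero, one layer is active at a time, and each round simulates one step. ∎

**Lemma 6.** *Let $M$ be a symmetric $n\times n$ matrix with nonpositive diagonal, and let $B$ be an $n\times n$ matrix with zero diagonal, both rational. Let $b\in\mathbb Q^n$, $\xi_{-1}\in\{0,1\}^n$, $\beta=\gamma^D$ with $D\ge1$, and $\zeta\in(0,1)$. There are a mean-seeking delay-line game with discount factor $\gamma$, whose types form $n$ groups, and an $\varepsilon>0$ with the following property.*

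*In any uniform $\varepsilon$-equilibrium, let $\xi_{i,r}$ be the fraction of group $i$ choosing $1$ at time $rD$, and put*
$$F_r=b+M\xi_r+B\xi_{r-1}+\beta B^{\top}\xi_{r+1}.$$
*Then, for all $i$ and $r\ge0$,*
$$F_{i,r}>\zeta\ \Rightarrow\ \xi_{i,r}\ge1-\zeta,\qquad F_{i,r}<-\zeta\ \Rightarrow\ \xi_{i,r}\le\zeta. \tag{3}$$
*The construction time and $1/\varepsilon$ are polynomial in $n$, $2^D$, $1/\zeta$, and the magnitudes and bit lengths of the data.*

*Proof.* Define vectors $g_{i,0}$ and $g_{i,D}$ using the following coordinates. All unlisted entries, and the vectors at all other lags, are zero.

- For each $i$, a private coordinate in which $g_{i,0}$ equals $1$.
- For each $i<j$, a coordinate in which $g_{i,0}$ equals $1$ and $g_{j,0}$ equals $M_{ij}$.
- For each ordered pair $i\ne j$, a coordinate in which $g_{i,0}$ equals $B_{ij}$ and $g_{j,D}$ equals $1$.

The supports of $g_{i,0}$ and $g_{i,D}$ are disjoint, and $\langle g_{i,0},g_{j,D}\rangle=B_{ij}$. For $i\neq j$ we have $\langle g_{i,0},g_{j,0}\rangle=M_{ij}$ and $\langle g_{i,D},g_{j,D}\rangle=0$. Put
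$$\kappa_i=\|g_{i,0}\|^2+\beta\|g_{i,D}\|^2-M_{ii}\ge1,$$
and let $K$ be the least integer exceeding $4\max_i\kappa_i/\zeta$.

Group $i$ consists of $K$ types. Its $k$-th type has vectors $g_{i,0}/K$ and $g_{i,D}/K$, and threshold $(\kappa_ik/K-b_i)/K$. Initially $u_{-D}=\xi_{i,-1}$, and the other stored controls are zero. Then
$$Z_{rD}=\sum_j\big(\xi_{j,r}\,g_{j,0}+\xi_{j,r-1}\,g_{j,D}\big).$$
For the $k$-th type of group $i$ at time $rD$, the inner products above give
$$S-\vartheta=\frac{\kappa_i}{K}\Big(f-\frac kK\Big),\qquad f:=\xi_{i,r}+\frac{F_{i,r}}{\kappa_i}.$$

Choose $\varepsilon$ so that $\delta=K^{-3}$. For all but at most two values of $k$ we have $|f-k/K|\ge1/K$. For these $k$, (2) shows that the fraction choosing $1$ is within $1/K$ of $\mathbf 1\{k/K\le f\}$. Averaging over $k$, we find that $\xi_{i,r}$ is within $4/K$ of the projection of $f$ onto $[0,1]$.

If $F_{i,r}>\zeta$, then $f>\xi_{i,r}+4/K$. The projection must then equal $1$, so $\xi_{i,r}\ge1-\zeta$. The other implication is symmetric. ∎

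### Proof of Theorem 3

*Construction.* Let the formula have $m\ge2$ clauses, with every variable occurring in some clause. We use the graph of [17]. Each clause contributes a clique of at most seven vertices, namely the assignments of its variables that satisfy it. Two vertices are adjacent when they are inconsistent. Let $A$ be the adjacency matrix.

Call an independent set that meets every clique a *solution*. Solutions correspond bijectively to satisfying assignments. Apply Lemma 5 to a machine that searches exhaustively, and outputs the indicator vector of the first solution, or $0$ if there is none.

In Lemma 6, take one group for each gate, one for each vertex, and one additional group, for $n$ groups in total. Denote the levels of the output gates by $o_r$, those of the vertices by $y_r$, and that of the additional group by $s_r$. At $r=-1$ the gates hold the initial state of the network, and $y_{-1}=0$, $s_{-1}=0$.

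Let $D$ be least with $\beta=\gamma^D\le1/(8n)$, and set
$$L=100m^2,\qquad\theta=10^{-8}\beta m^{-5},\qquad\zeta=\frac{\theta\beta}{220m},\qquad\nu=440m^2\theta .$$
For fixed $\gamma$, both $2^D$ and $1/\zeta$ are polynomial. Let $E$ be the symmetric matrix with zero diagonal, with entry $-L$ for adjacent vertices, and with entry $1$ for distinct nonadjacent vertices.

In $B$, the row of a gate counts its two inputs. The vertex–vertex block and the vertex–output block both equal $\theta E$, and all other entries vanish. Put $b_i=-\tau_i$ for gates, and $b_i=0$ otherwise. The nonzero blocks of $M$ are $M_{yy}=-I-3A$, $M_{ys}=M_{sy}^\top=\mathbf 1$ and $M_{ss}=-m$.

For a gate $i$, the quantity $F_{i,r}$ differs from $\xi_{i',r-1}+\xi_{i'',r-1}-\tau_i$ by at most $2n\beta\le1/4$. By (3) and induction, the gates follow the network to within $\zeta$. For the other groups,
$$F_{v,r}=s_r-y_{v,r}-3(Ay_r)_v+q_{v,r},\qquad F_{s,r}=\sum_vy_{v,r}-ms_r,$$
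where
$$q_r=\theta Ep_r,\qquad p_r=y_{r-1}+\beta y_{r+1}+o_{r-1}.$$
We omit the index $r$ when it is fixed.

*Step 1: activity requires a solution.* Suppose that $\Delta\ge\zeta$ and that $q_v\le\Delta-\zeta$ for all $v$. By (3),
$$y_v>\zeta\ \Rightarrow\ y_v+3(Ay)_v\le s+\Delta. \tag{4}$$
We claim that if also $s\ge20m\Delta$, then there is a solution on which $y_v\ge0.9s$ and off which $y_v\le\zeta$.

Let $Y$ be the sum of $y$ over a clique. Then $Y\le s+\Delta$. This follows from (4) if some entry exceeds $\zeta$, and from $Y\le7\zeta$ otherwise. Since $s>\zeta$, (3) gives $\sum_v y_v\ge ms-\Delta$. Every clique therefore has
$$Y\ge ms-\Delta-(m-1)(s+\Delta)=s-m\Delta>7\zeta .$$
Apply (4) to the largest entry $y_v$ of the clique. It gives $y_v+3(Y-y_v)\le s+\Delta$, and so $y_v\ge s-2m\Delta\ge0.9s$.

Every neighbor $v'$ of this vertex has $3(Ay)_{v'}\ge2.7s>s+\Delta$, and hence $y_{v'}\le\zeta$. The selected vertices are thus pairwise nonadjacent, and all other entries are at most $\zeta$. This proves the claim.

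Since $0\le p_v\le3$, we always have $q_v\le21m\theta$. We may therefore always take $\Delta=22m\theta$, for which $20m\Delta=\nu$. In particular, if the formula is unsatisfiable, then $s_0<\nu<0.1$.

*Step 2: alignment.* From now on, suppose there is exactly one solution $W$. Use the claim when $s_r\ge\nu$, and use (4) in either case. For every $r\ge-1$ we obtain
$$0.9s_r-\nu\le y_{v,r}\le s_r+\nu\quad(v\in W),\qquad y_{v,r}\le2\nu\quad(v\notin W).$$
Let $\iota_r=1$ if the network displays $W$ at stage $r$, and $\iota_r=0$ otherwise. Put
$$\sigma_r=s_{r-1}+\beta s_{r+1}+\iota_{r-1}.$$
Then $0.9\sigma-3\nu\le p_v\le\sigma+3\nu$ on $W$, and $0\le p_v\le5\nu$ off $W$.

*Step 3: if $\sigma_r\ge\beta/2$, then $s_r\ge0.9$.* Our constants satisfy $35mL\nu=0.0154\beta\le\sigma/10$. Hence $p_v\in[0.8\sigma,1.1\sigma]$ on $W$. Also, the vertices off $W$ contribute at most $\sigma/10$ in absolute value to any entry of $Ep$.

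The set $W$ is independent, and every vertex off $W$ has a neighbor in $W$. Therefore
$$0.7\theta\sigma\le q_v\le1.1m\theta\sigma\quad(v\in W),\qquad q_v\le-70m^2\theta\sigma\quad(v\notin W).$$

We next show that $y_v\le\zeta$ off $W$. If $s\ge40m^2\theta\sigma$, this follows from Step 1 with $\Delta=2m\theta\sigma$, because $W$ is the only solution. Otherwise $F_v\le s+q_v<-30m^2\theta\sigma<-\zeta$ off $W$, and (3) applies.

Consequently, for $v\in W$,
$$F_v\ge s-y_v-21m\zeta+0.7\theta\sigma .$$
Suppose that $s<0.9$. If $F_v\le\zeta$, then $y_v\ge s+\theta\sigma/2$, because $22m\zeta\le0.2\theta\sigma$. If $F_v>\zeta$, then $y_v\ge1-\zeta\ge s+\theta\sigma/2$ as well. Summing over $W$ gives $F_s\ge m\theta\sigma/2>\zeta$. By (3), $s\ge1-\zeta$, which is a contradiction.

*Step 4: return to time zero.* At some stage $\iota_{r-1}=1$, so $s_r\ge0.9$ by Step 3. Whenever $r\ge1$ and $s_r\ge0.9$, we have $\sigma_{r-1}\ge0.9\beta$, and hence $s_{r-1}\ge0.9$. Backward induction gives $s_0\ge0.9$. The additional group is therefore the set of types in the theorem.

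*The equivalence.* By the Valiant–Vazirani theorem [18], NP = RP if a bounded-error polynomial-time algorithm distinguishes unsatisfiable 3-CNF formulas from uniquely satisfiable ones. An efficient randomized forward algorithm does so, since $\pi_0$ determines $s_0$.

Conversely, suppose NP = RP. Answer the oracle queries of Theorem 1 by a randomized algorithm. Repeat each query until the probability of any error at time $t$ is at most $1/(3(t+1)(t+2))$. The overhead is logarithmic, and the total error probability is at most $1/3$. ∎

### Proof of Theorem 4

*Construction.* Apply Lemma 5 to a machine for a PSPACE language, with two output gates $\mathrm{acc}$ and $\mathrm{rej}$. The one giving the correct answer equals $1$ infinitely often, and the other is always $0$.

Use one type for each gate and two further types $\mathsf I$ and $\mathsf J$, for $N$ types in total. Type $\mathsf I$ has discount factor $\alpha$, and all others have $\gamma$. Put $\eta=1/(100N)$, and let $D\ge2$ be least with
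$$\gamma^D\le\eta/100,\qquad\alpha^{D-1}/\gamma^D\le\eta^2/40000 .$$
Since $\alpha<\gamma$, we have $D=O(\log N)$. Put $L=\lceil10/\sqrt{\eta\gamma^D}\,\rceil$ and $\Gamma=\gamma^D\eta L^2$. Then $L$ is polynomial, $100\le\Gamma\le400$, and $\alpha^{D-1}L^2\le\eta/100$.

There is one coordinate $\mathbf e_i$ for each gate, and there are two more, $\mathbf e_{\rm lo}$ and $\mathbf e_{\rm hi}$. The nonzero vectors and the thresholds are as follows.

| Type | Lag $0$ | Later lag | Threshold |
|---|---|---|---|
| gate $i$ | $c_z\eta(\mathbf e_{i'}+\mathbf e_{i''})$ | $\mathbf e_i$ at lag $D$ | $\eta\tau_i$ |
| $\mathsf I$ | $c_z\eta\,\mathbf e_{\rm lo}$ | $L\,\mathbf e_{\rm hi}$ at lag $D-1$ | $\eta/2$ |
| $\mathsf J$ | $\mathbf e_{\rm lo}$ | $c_z\eta L\,\mathbf e_{\rm hi}$ at lag $D$ | $\Gamma/2$ |

In addition, add $\mathbf e_{\rm lo}$ to $g_{\mathrm{acc},D}$, and subtract it from $g_{\mathrm{rej},D}$. Initially, each gate has $u_{-D}$ equal to its value in the initial state of the network. All other stored controls are zero.

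Write $\pm e$ for an error of absolute value at most $e$. The coordinates of $Z_t$ are
$$\begin{aligned}
Z_t^i&=a_{i,t-D}\pm2N\eta,\\
Z_t^{\rm lo}&=a_{\mathsf J,t}+a_{\mathrm{acc},t-D}-a_{\mathrm{rej},t-D}\pm\eta,\\
Z_t^{\rm hi}&=L\,(a_{\mathsf I,t-D+1}\pm\eta).
\end{aligned}$$
Since $c_z^2=1$,
$$\begin{aligned}
S_{i,t}&=\eta(Z_t^{i'}+Z_t^{i''})\pm5\gamma^D,\\
S_{\mathsf I,t}&=\eta Z_t^{\rm lo}\pm2\alpha^{D-1}L^2,\\
S_{\mathsf J,t}&=\gamma^D\eta L\,Z_{t+D}^{\rm hi}\pm3 .
\end{aligned}$$
Substitution gives
$$\begin{aligned}
S_{i,t}/\eta&=a_{i',t-D}+a_{i'',t-D}\pm0.1,\\
S_{\mathsf I,t}/\eta&=a_{\mathsf J,t}+a_{\mathrm{acc},t-D}-a_{\mathrm{rej},t-D}\pm0.1,\\
S_{\mathsf J,t}/\Gamma&=a_{\mathsf I,t+1}\pm0.1 .
\end{aligned}\tag{5}$$
Call the main terms on the right the *inputs*. The corresponding thresholds are $\tau_i$, $1/2$ and $1/2$.

Choose $\varepsilon$ so that $\delta=\eta/100$. By (2), an input at least $0.3$ above its threshold forces $a\ge0.95$. An input at least $0.3$ below it forces $a\le0.05$. By induction, the gates follow the network to within $0.05$ at multiples of $D$, and they are at most $0.05$ at all other times.

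*If the machine accepts,* then $a_{\mathrm{rej},t}\le0.05$ always, and $a_{\mathrm{acc},T-D}\ge0.95$ for arbitrarily large $T$. At such a time the input of $\mathsf I$ is at least $0.9$, so $a_{\mathsf I,T}\ge0.95$. By (5),
$$a_{\mathsf I,t+1}\ge0.95\ \Rightarrow\ a_{\mathsf J,t}\ge0.95\ \Rightarrow\ a_{\mathsf I,t}\ge0.95 .$$
Hence both fractions are at least $0.95$ at every time $t\ge0$.

*If the machine rejects,* then $a_{\mathrm{acc},t}\le0.05$ always. At arbitrarily large times $T$, the input of $\mathsf I$ is at most $1+0.05-0.95=0.1$, so $a_{\mathsf I,T}\le0.05$. By (5),
$$a_{\mathsf I,t+1}\le0.05\ \Rightarrow\ a_{\mathsf J,t}\le0.05\ \Rightarrow\ a_{\mathsf I,t}\le0.05 .$$
Hence both fractions are at most $0.05$ at every time $t\ge0$.

Thus $a_{\mathsf J,0}$, which is determined by $\pi_0$, decides the language. For an exact MFE, (2) holds with $\delta=0$. The same inductions then determine every $a_{i,t}$, so the mean-field is unique. The final assertion of the theorem follows from this hardness and Theorem 2. ∎

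### Proof of Corollary 1

(a) In both constructions, the number $d$ of coordinates does not depend on the discount factors. Put $\omega=1-1/(2d)$. Carry out the construction with $\gamma=\omega^{2d}\in[1/4,1/2]$ and, for Theorem 4, with $\alpha=\gamma^2$. The polynomial bounds are uniform over this range.

Split each period into substeps $j=0,\dots,d-1$, and record the substep and the current control in the state. The control is chosen, and one quarter of the private cost is paid, in substep $0$. Controls in the other substeps have no effect. In substep $j$ the agent emits $\frac12\omega^{-j}$ times coordinate $j$ of its former output. This scalar has absolute value at most $1$.

Give type $\mathsf I$ the discount factor $\omega^4$ per substep, and give all other types $\omega^2$. Then $h\le2d$. Assumption 1 still holds, because states reachable at the same time are in the same substep.

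For every type other than $\mathsf I$, the cost from the start of a period is exactly one quarter of its former value. For $\mathsf I$, coordinate $j$ carries the additional weight $\omega^{2j}\le1$. Use this weighted inner product in the definitions of $c_{\mathsf I}$ and $S_{\mathsf I,t}$. Lemma 4 then holds with $\delta$ multiplied by $4$.

List $\mathbf e_{\rm lo}$ first, so that its weight is $1$. The other weights only reduce the error term in $S_{\mathsf I,t}$. Both proofs now apply with $\varepsilon$ divided by $4$.

(b) An MFE is a uniform $\varepsilon$-equilibrium. In Theorem 3, the private coordinate of the additional group in $Z_0$ equals $s_0$. In Theorem 4, $Z_0^{\rm lo}=a_{\mathsf J,0}\pm\eta$. In both cases the answer can be read from $\bar z_0$ known to within $1/(10NC)$. In the scalar versions it can be read from the first $d$ values of the mean-field, known to within $1/(20NC)$. ∎
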